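\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sharp inequalities and the strong law for $k$-wise independent random vectors under sublinear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We determine how much independence, in Peng's sense, the law of large numbers requires under a regular sublinear expectation. For $n$ identically distributed, $k$-wise independent random vectors in $\R^d$ with $L^q$ norm at most one, $2\le q\le\infty$, we find the worst-case mean square distance from the sample mean to the set of means, up to constants independent of $n,k,d,q$. No fixed $k$ guarantees a law of large numbers. For bounded vectors in a fixed dimension, the rate $1/n$ is guaranteed exactly when $k\gtrsim\sqrt n$ if $d\le2$, and exactly when $k\gtrsim n$ if $d\ge3$. We also consider identically distributed, Choquet integrable sequences whose $n$th term is independent of every family of fewer than $k_n$ earlier terms, with $k_n$ nondecreasing. The strong law holds for all such sequences if and only if $k_n/\log\log n\to\infty$.

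\section{Introduction}

Consider random vectors $X_1,\dots,X_n\in L^2(\Omega;\R^d)$ under a regular sublinear expectation $\hE=\sup_{P\in\mathcal P}E_P$. Put
\[
\bar X_n=\frac1n\sum_{i=1}^nX_i,\qquad \Theta_i=\{E_P[X_i]:P\in\mathcal P\},\qquad \Theta=\frac1n\sum_{i=1}^n\Theta_i,
\]
and write $\rho_\Theta$ for the distance to $\Theta$. For independent $X_i$, Li and Hu \cite[Theorem 3.2]{LH} proved
\begin{equation}\label{LH}
\hE[\rho_\Theta^2(\bar X_n)]\le\frac{\bar\sigma_n^2}{n},\qquad
\bar\sigma_n^2=\sup_{i\le n}\inf_{\theta\in\Theta_i}\hE[|X_i-\theta|^2].
\end{equation}
Fang et al.\ \cite{FP} had obtained this rate for identically distributed vectors when $\Theta$ is a polytope (see also \cite{HLL,So}), and Seyoum \cite{Se} has since given exponential versions. Strong laws were proved by Chen \cite{Ch} and Zhang \cite{Zh}. These results, like those for negatively dependent \cite{Zh} and pseudo-independent \cite{Li} sequences, assume a relation between each term and its entire past.

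For a linear expectation much less is needed. Inequality (\ref{LH}) then follows from Bienaym\'e's identity, which uses only pairwise independence, and by Etemadi's theorem \cite{Et} pairwise independence also gives the strong law.

Both facts fail under mean uncertainty. Toss a fair coin, and according to the result let the $X_i$ be all zero or i.i.d.\ Bernoulli with mean $1/k$. Given any $k-1$ terms, each other term has conditional mean in $[1/(4k),1/k]$. Yet $\bar X_n=0$ for all $n$ with probability $1/2$. Proposition \ref{real} below turns this law into a sublinear expectation under which any $k$ of the $X_i$, taken in order, are independent. We are thus led to ask how much independence is really needed.

In this paper we answer the question for both the inequality and the strong law. For $2\le k\le n$ and $2\le q\le\infty$, let $D_{q,d}(n,k)$ be the supremum of $(\hE[\rho_\Theta^2(\bar X_n)])^{1/2}$ over all regular sublinear expectation spaces and all identically distributed, $k$-wise independent $d$-dimensional vectors with $\|X_i\|_q\le1$. Set $\gamma=1-1/q$, $a=1-1/(2\gamma)$ and
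\begin{equation}\label{AB}
A=\left(\frac dn\log\Big(1+\frac n{dk}\Big)\right)^{1/2},\qquad
B=\left(\frac dk\log\Big(1+\frac{k^a}{d}\Big)\right)^{\gamma}.
\end{equation}
Theorems \ref{upper}, \ref{plane} and \ref{lower} show that, with universal constants,
\begin{equation}\label{main}
D_{q,d}(n,k)\asymp
\begin{cases}
n^{-1/2}+k^{-\gamma}, & d\le2,\\
A+B, & d\ge3.
\end{cases}
\end{equation}
The upper bound $A+B$ does not require identical distribution. For bounded vectors, (\ref{main}) gives
\[
D_{\infty,2}^2(n,k)\asymp\frac1n+\frac1{k^2},\qquad
D_{\infty,3}^2(n,k)\asymp\frac{\log(1+n/k)}n+\frac{\log^2k}{k^2},\qquad
\sup_dD_{\infty,d}^2(n,k)\asymp\frac1k.
\]
So $\sqrt n$-wise independence preserves the rate in (\ref{LH}) in the plane, while in $\R^3$ no $k=o(n)$ does. When $\Theta$ is a fixed polytope, the planar rate holds in every dimension. The polytope assumption of \cite{FP}, which \cite{LH} removed under full independence, therefore matters again under limited independence.

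Theorem \ref{strong} is the counterpart of Etemadi's theorem. Let $k_n$ be nondecreasing, and let each $X_n$ be independent of every family of fewer than $k_n$ earlier terms. Then $\rho_\Theta(\bar X_n)\to0$ quasi-surely for all such identically distributed, Choquet integrable sequences if and only if
\[
k_n/\log\log n\to\infty.
\]

The proof of (\ref{LH}) subtracts $E_P[X_i|X_1,\dots,X_{i-1}]$ from $X_i$, and this vector need no longer lie in $\Theta_i$. We use three substitutes. The first is a scalar exponential estimate. It adapts the product-moment method of Schmidt, Siegel and Srinivasan \cite{SSS}, Impagliazzo and Kabanets \cite{IK} and Linial and Luria \cite{LL}, which already yields the upper bound $n^{-1/2}+k^{-1}$ for indicator variables. The second is Zinkevich's gradient method \cite{Zi}, applied to a support function as in \cite{ABH} and run on a random subsample as in \cite{CLS}. The third is a covering argument special to the plane. The lower bounds for $d\ge3$ come from exchangeable laws whose conditional means stay in a circular cone.

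Section 2 contains the framework and the general tools. The upper bounds, the lower bounds and the strong law are proved in Section 3.

\section{Preliminaries}

We use the setting of \cite{LH}; background can be found in \cite{DHP,P}. Thus $\Omega$ is a complete separable metric space and $\hE$ is a regular sublinear expectation on $C_{b.Lip}(\Omega)$. It has the form $\hE=\sup_{P\in\mathcal P}E_P$ for a convex, weakly compact set $\mathcal P$ of Borel probability measures. We use this formula for nonnegative Borel functions too. Set $V(\cdot)=\sup_{P\in\mathcal P}P(\cdot)$. A property holds quasi-surely (q.s.) if it holds $P$-a.s.\ for all $P\in\mathcal P$. Put $\|X\|_q=(\hE[|X|^q])^{1/q}$, and let $\|X\|_\infty$ be the least q.s.\ bound of $|X|$. For $q<\infty$, $L^q(\Omega)$ is the completion of $C_{b.Lip}(\Omega)$ under $\|\cdot\|_q$.

Two vectors $X,Y$ are identically distributed if $\hE[\varphi(X)]=\hE[\varphi(Y)]$ for all bounded Lipschitz $\varphi$. We say that $Y$ is independent of $X$ if
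\[
\hE[\psi(X,Y)]=\hE\big[\hE[\psi(x,Y)]_{x=X}\big]
\]
for all bounded Lipschitz $\psi$. We write $[n]=\{1,\dots,n\}$ and $X_I=(X_i)_{i\in I}$. The letters $c,C$ denote positive universal constants.

\begin{definition}
Let $k_j\ge2$ be integers. A pair $(I,j)$ is admissible if $I\subset[j-1]$ and $|I|<k_j$. A finite or infinite sequence $\{X_j\}\subset L^1(\Omega;\R^d)$ is $(k_j)$-wise independent if $X_j$ is independent of $X_I$ for each admissible pair with $I\neq\emptyset$. When $k_j\equiv k$, it is called $k$-wise independent.
\end{definition}

Equivalently, a sequence is $k$-wise independent if any $k$ of its terms, in their natural order, are independent in Peng's sense.

Put $g_j(p)=\hE[\langle p,X_j\rangle]$. The set $\Theta_j$ is the compact convex set with support function $g_j$ (see \cite[Theorem 3.1]{LH}). Hence
\begin{equation}\label{dual}
\rho_\Theta(\bar X_n)=\max_{|p|\le1}\frac1n\sum_{j=1}^nf_j(p),\qquad f_j(p):=\langle p,X_j\rangle-g_j(p).
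\end{equation}
The next fact is essentially contained in \cite{HLL,LH}.

\begin{proposition}\label{cond}
Let $\{X_j\}$ be $(k_j)$-wise independent, let $(I,j)$ be admissible and let $P\in\mathcal P$. If $\varphi$ is Lipschitz, or nonnegative and lower semicontinuous, then
\[
E_P[\varphi(X_j)|X_I]\le\hE[\varphi(X_j)],\quad P\text{-a.s.}
\]
In particular, $E_P[X_j|X_I]\in\Theta_j$, $P$-a.s.
\end{proposition}

\begin{proof}
For bounded Lipschitz $\varphi$ and $\psi\ge0$, independence gives
\[
\hE\big[\psi(X_I)(\varphi(X_j)-\hE[\varphi(X_j)])\big]=0.
\]
This proves the inequality for bounded Lipschitz $\varphi$. Truncation and monotone approximation give the other cases. For the last claim take $\varphi=\langle p,\cdot\rangle$ with $p\in\mathbb Q^d$.
\end{proof}

All our examples rest on the following converse.

\begin{proposition}\label{real}
Let $\mathcal M$ be a nonempty, convex, weakly closed set of laws on a compact set $\Gamma\subset\R^d$. Let $X_j$ be the coordinates of $\Omega=\Gamma^n$, $n\le\infty$. Let $\mathcal P$ consist of the laws on $\Omega$ under which, for every admissible $(I,j)$, the conditional law of $X_j$ given $X_I$ is a.s.\ in $\mathcal M$. Then $\mathcal P$ is convex and weakly compact, and $\hE=\sup_{P\in\mathcal P}E_P$ is regular. Under $\hE$, the $X_j$ are $(k_j)$-wise independent and $\hE[\varphi(X_j)]=\max_{\mu\in\mathcal M}\int\varphi\,d\mu$ for $\varphi\in C(\Gamma)$.
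\end{proposition}

\begin{proof}
By the separation theorem and the separability of $C(\Gamma)$, a law $P$ belongs to $\mathcal P$ if and only if
\[
E_P\Big[\psi(X_I)\Big(\varphi(X_j)-\max_{\mu\in\mathcal M}\int\varphi\,d\mu\Big)\Big]\le0
\]
for all admissible $(I,j)$ and all continuous $\varphi$ and $\psi\ge0$. So $\mathcal P$ is convex and weakly compact. Regularity follows from Dini's theorem.

Fix an admissible $(I,j)$ and a bounded Lipschitz $\psi(x,y)$. Put $\bar\psi(x)=\max_{\mu\in\mathcal M}\int\psi(x,y)\mu(dy)$, and choose a Borel maximizer $\mu_x$. For $P\in\mathcal P$ we have $E_P[\psi(X_I,X_j)]\le E_P[\bar\psi(X_I)]$.

Define $P'$ by keeping the $P$-law of $X_{[j-1]}$, drawing $X_j$ from $\mu_{X_I}$, and drawing the later terms independently from a fixed member of $\mathcal M$. Since $\mathcal M$ is closed and convex, $P'\in\mathcal P$. Moreover $E_{P'}[\psi(X_I,X_j)]=E_P[\bar\psi(X_I)]$. Hence $\hE[\psi(X_I,X_j)]=\hE[\bar\psi(X_I)]$. The case $I=\emptyset$ identifies the distribution of $X_j$, and the other cases give independence.
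\end{proof}

The following lemma concerns an ordinary expectation $E$.

\begin{lemma}\label{exp}
Let $1\le m\le n$ and $|h_j|\le b$ for $j\le n$. Suppose that $E[h_j|h_I]\le0$ and $E[h_j^2|h_I]\le v$ whenever $I\subset[j-1]$ and $|I|<m$. Then, for $0\le l\le n$ and $0\le\lambda\le m/(8bn)$,
\[
E[e^{\lambda(h_1+\dots+h_n)}]\le2e^{\lambda^2vn}E[e^{\lambda(h_1+\dots+h_l)}].
\]
\end{lemma}

\begin{proof}
Put $\alpha=m/(4n)$ and $y_j=1+(e^{\lambda h_j}-1)/\alpha$. Since $|\lambda h_j|\le\alpha/2\le1/8$, we have $0\le y_j\le2$. Also $E[y_j|h_I]\le\zeta:=1+\lambda^2v/\alpha$ for $I$ as in the statement. With $w_I=\alpha^{|I|}(1-\alpha)^{n-|I|}$,
\[
e^{\lambda(h_1+\dots+h_n)}=\prod_{j\le n}(1-\alpha+\alpha y_j)=\sum_{I\subset[n]}w_I\prod_{j\in I}y_j.
\]
For fixed $\omega$, the terms of this sum, after normalization, are the law of a random set which contains $j$ with probability $\alpha y_j/(1-\alpha+\alpha y_j)\le2\alpha$. Its mean size is at most $m/2$. By Markov's inequality, the terms with $|I|\le m$ make up at least half of the sum.

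For $|I|\le m$, successive conditioning gives
\[
E\Big[\prod_{j\in I}y_j\Big]\le\zeta^{|I\setminus[l]|}E\Big[\prod_{j\in I\cap[l]}y_j\Big].
\]
Multiply the right side by $2w_I$ and sum over all $I\subset[n]$. The result is $2(1+\lambda^2v)^{n-l}E[e^{\lambda(h_1+\dots+h_l)}]$.
\end{proof}

We also need a truncation estimate.

\begin{lemma}\label{trunc}
Let $\{X_j\}_{j=1}^n$ be $k$-wise independent with $\|X_j\|_q\le1$, where $k\ge2$ and $2\le q\le\infty$. For $0<\tau\le1$ put $M=\tau^{-1/q}$, so that $M\tau=\tau^\gamma$. Let $Y_j$ be the projection of $X_j$ onto the ball $\{|x|\le M\}$, and let $\Theta'$ be the set $\Theta$ formed from the $Y_j$. Then $\{Y_j\}$ is $k$-wise independent, $\|Y_j\|_2\le1$, and
\[
\|\rho_\Theta(\bar X_n)\|_2\le\|\rho_{\Theta'}(\bar Y_n)\|_2+n^{-1/2}+2\tau^\gamma.
\]
\end{lemma}

\begin{proof}
The projection is Lipschitz, so it preserves independence. The variables $y_j=|X_j-Y_j|=(|X_j|-M)^+$ satisfy $\hE[y_j]\le\tau^\gamma$ and $\hE[y_j^2]\le1$. By (\ref{dual}), $\rho_\Theta(\bar X_n)\le\rho_{\Theta'}(\bar Y_n)+\bar y_n+\tau^\gamma$. By Proposition \ref{cond}, $\hE[\bar y_n^2]\le n^{-1}+\tau^{2\gamma}$.
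\end{proof}

\section{Main results}

Until Theorem \ref{strong}, we fix $2\le k\le n$ and $2\le q\le\infty$. Set
\[
x_1=\frac n{dk},\qquad x_2=\frac{k^a}d,\qquad \Psi(x)=\frac{\log(1+x)}x.
\]
Since $(a-1)\gamma=-1/2$, the quantities in (\ref{AB}) satisfy
\begin{equation}\label{Psi}
A=\frac{\Psi(x_1)^{1/2}}{\sqrt k},\qquad B=\frac{\Psi(x_2)^\gamma}{\sqrt k},\qquad\text{where}\quad
\frac1{1+x}\le\Psi(x)\le\frac1{\sqrt{1+x}}.
\end{equation}

We begin with the upper bound that holds in every dimension.

\begin{theorem}\label{upper}
Let $\{X_j\}_{j=1}^n\subset L^2(\Omega;\R^d)$ be $k$-wise independent.
\begin{description}
\item[(1)] We have $\hE[\rho_\Theta^2(\bar X_n)]\le\bar\sigma_n^2/k$.
\item[(2)] If $\|X_j\|_q\le1$ for $j\le n$, then $\|\rho_\Theta(\bar X_n)\|_2\le C(A+B)$.
\end{description}
\end{theorem}

\begin{proof}
(1) We use Hoeffding's averaging device \cite{Ho}. By (\ref{dual}),
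\[
\rho_\Theta(\bar X_n)\le\binom nk^{-1}\sum_{|I|=k}\ \max_{|p|\le1}\frac1k\sum_{j\in I}f_j(p).
\]
By (\ref{LH}), each maximum has $\|\cdot\|_2$ norm at most $\bar\sigma_n/\sqrt k$.

(2) Suppose first that $\|X_j\|_2\le1$ and $|X_j|\le M$, where $1\le M^2\le2n$. We claim that for every $s\ge\log2$,
\begin{equation}\label{claim}
\|\rho_\Theta(\bar X_n)\|_2\le C\Big(\frac{e^{-s}}{\sqrt k}+\sqrt{\frac{ds}n}+\frac{Mds}k\Big).
\end{equation}

\emph{Step 1: a pathwise bound.} Let $m=\lfloor k/2\rfloor$. Split $[n]$ into nonempty consecutive blocks $J_1,\dots,J_m$ with $w_i:=|J_i|/n\le2/m$. Put $\varepsilon=e^{-s}$ and $\eta=\varepsilon\sqrt m$. Let $\mathcal N$ be an $\varepsilon$-net in the closed unit ball with $|\mathcal N|\le(3/\varepsilon)^d$, and let $\Pi$ be the projection onto this ball. Choose Borel maps $\theta_j(p)\in\Theta_j$ with $\langle p,\theta_j(p)\rangle=g_j(p)$.

For $z\in\mathcal N$ and $\mathbf j=(j_1,\dots,j_m)\in J_1\times\dots\times J_m$, define
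\[
p_1=z,\qquad v_i=X_{j_i}-\theta_{j_i}(p_i),\qquad p_{i+1}=\Pi(p_i+\eta w_iv_i),
\]
\[
T(\mathbf j,z)=\frac1n\sum_{i=1}^m\sum_{j\in J_i}f_j(p_i).
\]
For $|p|\le1$ we have $f_{j_i}(p)-f_{j_i}(p_i)\le\langle v_i,p-p_i\rangle$ and
\[
|p_{i+1}-p|^2\le|p_i-p|^2-2\eta w_i\langle v_i,p-p_i\rangle+\eta^2w_i^2|v_i|^2.
\]
Summation gives
\[
\sum_{i=1}^mw_i\big(f_{j_i}(p)-f_{j_i}(p_i)\big)\le\frac{|p-z|^2}{2\eta}+\frac\eta m\sum_{i=1}^mw_i(1+|X_{j_i}|)^2.
\]
Fix $\omega$, let $p$ attain the maximum in (\ref{dual}), and take $z\in\mathcal N$ with $|p-z|\le\varepsilon$. Neither choice depends on $\mathbf j$, and $p_i$ depends on $\mathbf j$ only through $j_1,\dots,j_{i-1}$. Averaging uniformly over $\mathbf j$, we obtain
\begin{equation}\label{path}
\rho_\Theta(\bar X_n)\le\mathop{\rm Ave}_{\mathbf j}\ \max_{z\in\mathcal N}T(\mathbf j,z)^++\frac{\varepsilon}{\sqrt m}\Big(\frac12+W\Big),
\end{equation}
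where $W=n^{-1}\sum_j(1+|X_j|)^2$.

\emph{Step 2: proof of (\ref{claim}).} Fix $P\in\mathcal P$. Proposition \ref{cond} gives $E_P[W^2]\le16+16M^2/n\le48$.

Fix $\mathbf j$ and $z$, and put $h_j=f_j(p_i)$ for $j\in J_i$. Let $j\in J_i$ and $I\subset[j-1]$ with $|I|<m$. Both $h_I$ and $p_i$ are functions of $X_{I'}$, where $I'=I\cup\{j_1,\dots,j_{i-1}\}$. The pair $(I',j)$ is admissible. So, by Proposition \ref{cond}, Lemma \ref{exp} applies with $b=2M$, $v=4$ and $l=0$:
\[
E_P[e^{tT(\mathbf j,z)}]\le2e^{4t^2/n}\quad\text{for }0<t\le m/(16M).
\]
Hence $t\max_zT(\mathbf j,z)$ exceeds $\log(2|\mathcal N|)+4t^2/n+y$ with probability at most $e^{-y}$. It follows that
\[
\Big\|\max_{z\in\mathcal N}T(\mathbf j,z)^+\Big\|_2\le\frac{\log(2|\mathcal N|)+\sqrt2}t+\frac{4t}n\le\frac{Cds}t+\frac{4t}n.
\]
Taking $t=\min\{\sqrt{dsn},m/(16M)\}$ and using (\ref{path}) proves (\ref{claim}).

\emph{Step 3: choice of parameters.} Let $x=\min\{x_1,x_2\}$. If $x\le1$, then $A+B\ge c/\sqrt k$ by (\ref{Psi}), and (1) suffices because $\bar\sigma_n\le2$.

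If $x>1$, take $s=\log(1+x)$ and $\tau=ds/k$. Then $(\log2)/k\le\tau\le k^{a-1}\le1$, so $M=\tau^{-1/q}$ satisfies $1\le M^2\le2n$. By (\ref{AB}) and (\ref{Psi}),
\[
e^{-s}/\sqrt k\le A+B,\qquad cn^{-1/2}\le\sqrt{ds/n}\le A,\qquad Mds/k=\tau^\gamma\le B.
\]
The result follows from Lemma \ref{trunc} and from (\ref{claim}) applied to the $Y_j$.
\end{proof}

In the plane the logarithms can be removed. The reason is that a convex function of one variable can be approximated by a family of tangent lines of which only a few are close to it at any given point.

\begin{lemma}\label{cover}
Let $G:\R\to\R$ be convex, $\ell_s(t)=st-G(s)$ and $f=\max_{|s|\le1}\ell_s$. There is a finite set $S\subset[-1,1]$ such that, on $\R$,
\[
f\le1+\max_{s\in S}\ell_s,\qquad\sum_{s\in S}e^{\beta\ell_s}\le11e^{\beta f}\quad\text{for all }\beta\ge1/2.
\]
\end{lemma}

\begin{proof}
For $|s|\le1$, the set $U_s=\{\ell_s\ge f-1\}$ is an interval, and $\ell_s=f$ at the point $G'_+(s)$. We have $f=\ell_{\pm1}$ near $\pm\infty$, and every point is interior to some $U_s$. So finitely many $U_s$ cover $\R$. Take a minimal such cover, indexed by $S=\{s_1<\dots<s_N\}$. This gives the first inequality. Among three intervals with a common point, one lies in the union of the other two. Hence no point belongs to three members of the cover.

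Put $t_i=G'_+(s_i)$, so that $t_1\le\dots\le t_N$. We have $\ell_{s_{i+2}}\le\ell_{s_{i+1}}$ on $(-\infty,t_{i+1}]$. Thus $t_i\in U_{s_{i+2}}$ would put $t_i$ in three members of the cover. Therefore $\ell_{s_{i+2}}\le\ell_{s_i}-1$ at $t_i$, and hence on $(-\infty,t_i]$. In the same way, $\ell_{s_{i-2}}\le\ell_{s_i}-1$ on $[t_i,\infty)$.

Given $t$, group the indices by parity and by whether $t_i\ge t$. Each of the four groups contributes at most $e^{\beta f(t)}/(1-e^{-\beta})$ to the sum.
\end{proof}

\begin{theorem}\label{plane}
Let $d\le2$, and let $\{X_j\}_{j=1}^n\subset L^2(\Omega;\R^d)$ be identically distributed and $k$-wise independent, with $\|X_j\|_q\le1$. Then
\[
\|\rho_\Theta(\bar X_n)\|_2\le C(n^{-1/2}+k^{-\gamma}).
\]
\end{theorem}

\begin{proof}
We may take $d=2$. By Lemma \ref{trunc} with $\tau=1/k$, it suffices to prove the bound $C(n^{-1/2}+M/k)$ when $\|X_j\|_2\le1$ and $|X_j|\le M$, with $M\ge1$. Write $g=g_1$ and
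\[
p_s=\tfrac12(s,1),\qquad F_s(x)=\langle p_s,x\rangle-g(p_s),\qquad F=\max_{|s|\le1}F_s\le\rho_\Theta.
\]
Rotating the $p_s$ by right angles gives three more functions of the same kind, and $\rho_\Theta$ is at most twice the largest of the four positive parts. So it is enough to bound $\|F(\bar X_n)^+\|_2$.

Fix $P\in\mathcal P$. For integers $N$ with $k/2\le N\le n$, set
\[
\lambda_N=\min\Big\{\frac1{\sqrt N},\frac k{16MN}\Big\},\qquad u_N=E_P\big[e^{\lambda_NNF(\bar X_N)}\big].
\]
We show by induction that $u_N$ is bounded by a universal constant.

If $N\le k$, Proposition \ref{cond} gives $NF(\bar X_N)\le|Z|\le2\max\{|Z^1|,|Z^2|\}$, where $Z=\sum_{j\le N}(X_j-E_P[X_j|X_{[j-1]}])$. The increments of this martingale are bounded by $2M$ and have conditional variance at most $1$. Since $\lambda_N\le1/(8M)$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ yields $E_P[e^{\pm2\lambda_NZ^i}]\le e^4$. Thus $u_N\le4e^4$.

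If $N>k$, put $l=\lceil N/2\rceil$, so that $k/2\le l\le2N/3$. Take $S$ from Lemma \ref{cover} with $G(s)=\lambda_NNg(p_s)$, and note that
\[
\lambda_NNF_s(x)=\lambda_NNx^{(2)}/2+\ell_s(\lambda_NNx^{(1)}/2)\quad\text{for }x=(x^{(1)},x^{(2)}).
\]
Apply the first inequality of Lemma \ref{cover}, then Lemma \ref{exp} with $h_j=F_s(X_j)$ and $(m,b,v)=(k,2M,4)$, and then the second inequality of Lemma \ref{cover} with $\beta=l/N$:
\begin{align*}
u_N&\le e\sum_{s\in S}E_P\big[e^{\lambda_NNF_s(\bar X_N)}\big]
\le2e^5\sum_{s\in S}E_P\big[e^{\lambda_NlF_s(\bar X_l)}\big]\\
&\le22e^5E_P\big[e^{\lambda_NlF(\bar X_l)}\big]\le22e^5\max\{1,u_l\}^{5/6}.
\end{align*}
The last step is Jensen's inequality, with $\lambda_N/\lambda_l\le\sqrt{2/3}<5/6$. Hence $u_N\le(22e^5)^6$ for all $N$. Since $(y^+)^2\le2e^y$, we get $\|F(\bar X_n)^+\|_2\le C/(n\lambda_n)$, as required.
\end{proof}

We turn to lower bounds. The next lemma mixes three populations. One has its mean near the apex of a circular cone, one has its mean on a sphere just outside the cone, and one has its mean inside the cone and about twice as far from the apex. A sample of fewer than $k$ terms may leave the position on the sphere uncertain, in which case averaging brings the mean into the cone. Otherwise the sample gives enough weight to the other two populations.

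\begin{lemma}\label{cone}
Let $d\ge3$, $r=d-1$ and $R=1/(100\sqrt k)$. Let $L>0$ and $H\ge0$ satisfy
\begin{equation}\label{small}
4L/R\le e^{-4-8H/r}.
\end{equation}
Let $Q_0,Q_1,Q_2$ be finitely supported laws of $(\xi_1,\dots,\xi_n)\in\R^n$ with $E_{Q_1}[\xi_j]\le R-L$ for all $j$. For admissible $(I,j)$ and $x\in\R^I$, put $\ell_i=Q_i(\xi_I=x)$. When $\ell_i>0$, assume that the $Q_i$-law of $\xi_j$ given $\xi_I=x$ has $L^q$ norm at most $2$, and call its mean $\mu_i$. Suppose that always $\mu_0\ge L$ and $\mu_2\ge2R+L$, and that whenever $\ell_1>0$ there is $\Delta\ge L$ with
\begin{equation}\label{lik}
\mu_1\ge R-\Delta,\qquad\ell_1(\Delta/L)^r\le e^H\sqrt{\ell_0\ell_2}.
\end{equation}
Then $D_{q,d}(n,k)\ge L/13$.
\end{lemma}

\begin{proof}
\emph{Step 1: laws on the sphere.} Let $\sigma$ be the uniform law on $S^{r-1}\subset\R^r$. For $u\in S^{r-1}$ and $\kappa\ge0$, consider the von Mises--Fisher law
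\[
\nu_{\kappa,u}(dz)=\frac{e^{\kappa\langle u,z\rangle}}{\Phi(\kappa)}\sigma(dz),\qquad
\Phi(\kappa)=\sum_{l\ge0}\frac{\kappa^{2l}}{2^ll!\,r(r+2)\cdots(r+2l-2)}.
\]
We have $1\le\Phi(\kappa)\le e^{\kappa^2/(2r)}$. The mean of $\nu_{\kappa,u}$ is $\beta(\kappa)u$, where $\beta=\Phi'/\Phi\le1$.

Let $N$ be a random integer with weights proportional to the terms of the series. Termwise differentiation gives $\beta(\kappa)=\kappa E[(r+2N)^{-1}]$ and $E[2N]=\kappa\beta(\kappa)$. As $N$ increases stochastically with $\kappa$, we have $\beta(2\kappa)\le2\beta(\kappa)$. By Jensen's inequality, $\beta(\kappa)\ge\kappa/(r+\kappa)$. So we can fix $\kappa\le2rR$ with $\beta(\kappa)=R$. Then
\begin{equation}\label{vmf}
\beta(2\kappa)\le2R,\qquad\Phi(2\kappa)^k\le e^{8kR^2r}\le e^r.
\end{equation}

\emph{Step 2: the mixture.} Choose $i\in\{0,1,2\}$ and $u\in S^{r-1}$ uniformly and independently. Given $(i,u)$, draw $(\xi_j)$ from $Q_i$ and, independently, draw $Z_1,\dots,Z_n$ i.i.d.\ from $\nu_{i\kappa,u}$. Let $Q$ be the law of the vectors $X_j=(\xi_j,Z_j)$, and let
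\[
K=\{(t,z)\in\R\times\R^r:|z|\le t\}.
\]
We have $\rho_K(t,z)\ge(\langle u,z\rangle-t)/\sqrt2$. Conditioning on $i=1$ and on $u$ gives
\begin{equation}\label{far}
E_Q[\rho_K(\bar X_n)]\ge L/(3\sqrt2).
\end{equation}

\emph{Step 3: $E_Q[X_j|X_I]\in K$ for admissible $(I,j)$.} Fix the value of $X_I$ and put
\[
\phi_i(u)=\prod_{l\in I}\frac{e^{i\kappa\langle u,Z_l\rangle}}{\Phi(i\kappa)},\qquad W_i=\ell_i\int\phi_i\,d\sigma.
\]
The conditional probability of $i$ is proportional to $W_i$. Given $X_I$ and either $i=0$ or $i=2$, the mean $(t,z)$ of $X_j$ satisfies $t-|z|\ge L$. This settles the case $W_1=0$.

Let $W_1>0$. Given $X_I$ and $i=1$, the vector $u$ has density $f=\phi_1/\int\phi_1\,d\sigma$. Denote its mean by $\bar u$. By the triangle inequality it suffices to prove
\begin{equation}\label{need}
L(W_0+W_2)+W_1\big(R(1-|\bar u|)-\Delta\big)\ge0.
\end{equation}

Put $\chi=\int f^2d\sigma$ and $\delta=(4\chi)^{-1/(r-1)}$. Choose a unit vector $v$ with $\langle v,\bar u\rangle=|\bar u|$. The cap $\{|u-v|\le\delta\}$ has $\sigma$-measure at most $\delta^{r-1}$, because it is part of the boundary of a convex subset of a ball of radius $\delta$. By the Cauchy--Schwarz inequality, its $f\,d\sigma$-measure is at most $1/2$. Hence
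\[
1-|\bar u|=\frac12\int|u-v|^2f\,d\sigma\ge\frac{\delta^2}4.
\]
So (\ref{need}) holds if $\delta^2\ge4\Delta/R$.

Otherwise $\chi^{-1/2}\le2(4\Delta/R)^{(r-1)/4}$. We have $\phi_0=1$, and $\phi_1^2\le e^r\phi_2$ by (\ref{vmf}). Therefore
\[
W_1^2\chi=\ell_1^2\int\phi_1^2\,d\sigma\le e^r\frac{\ell_1^2}{\ell_0\ell_2}W_0W_2.
\]
Since $r\ge2$, we have $(r+3)/4\le r$ and $(r-1)/4\ge r/8$. By (\ref{lik}) and (\ref{small}),
\begin{align*}
W_1\Delta&\le2L\sqrt{W_0W_2}\ e^{r/2}\frac{\ell_1}{\sqrt{\ell_0\ell_2}}\Big(\frac\Delta L\Big)^{(r+3)/4}\Big(\frac{4L}R\Big)^{(r-1)/4}\\
&\le2L\sqrt{W_0W_2}\ e^{r/2+H}(4L/R)^{r/8}\le L(W_0+W_2).
\end{align*}
This proves (\ref{need}).

\emph{Step 4: the sublinear expectation.} Let $\Gamma$ be a closed ball containing all values of the $X_j$. Let $\mathcal M$ consist of the laws on $\Gamma$ with mean in $K$ and $L^q$ norm at most $3$. In the space given by Proposition \ref{real}, we have $Q\in\mathcal P$, $\Theta\subset K$ and $\|X_j\|_q\le3$. Applying (\ref{far}) and dividing the vectors by $3$ completes the proof.
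\end{proof}

We can now show that Theorems \ref{upper}(2) and \ref{plane} are sharp, which completes the proof of (\ref{main}).

\begin{theorem}\label{lower}
Let $2\le k\le n$ and $2\le q\le\infty$.
\begin{description}
\item[(1)] For every $d\ge1$, $D_{q,d}(n,k)\ge c(n^{-1/2}+k^{-\gamma})$.
\item[(2)] For every $d\ge3$, $D_{q,d}(n,k)\ge c(A+B)$.
\end{description}
\end{theorem}

\begin{proof}
Note that $D_{q,d}(n,k)$ is nondecreasing in $d$.

(1) Classical independent signs give the bound $n^{-1/2}$. Next let $M=k^{1/q}$. Under $Q$, let the $X_j$ be all zero with probability $1/2$. Otherwise let them be i.i.d., equal to $M$ with probability $1/k$ and to $0$ with the remaining probability.

Since $(1-1/k)^{k-1}\ge1/e$, the second alternative has conditional probability at least $1/(1+e)>1/4$ given fewer than $k$ terms. Apply Proposition \ref{real} to the laws on $\{0,M\}$ whose mass at $M$ lies in $[1/(4k),1/k]$. Then $Q\in\mathcal P$, $\|X_j\|_q=1$ and $\Theta=[k^{-\gamma}/4,k^{-\gamma}]$. Hence $\hE[\rho_\Theta^2(\bar X_n)]\ge k^{-2\gamma}/32$.

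(2) We apply Lemma \ref{cone} twice. Let $\pi_t$ be the law on $\{-1,1\}$ with mean $t$.

\emph{The term $B$.} With $c_0=10^{-12}$, put
\[
\tau=c_0\frac rk\log(1+x_2),\qquad M=\tau^{-1/q},\qquad L=\tau^\gamma/4,\qquad H=2k\tau+1.
\]
Then $\tau\le c_0$ and $L\ge cB$. By (\ref{Psi}),
\[
4L/R\le100\sqrt{c_0}\,(1+x_2)^{-1/4}\le e^{-8}(1+x_2)^{-16c_0}\le e^{-4-8H/r},
\]
which is (\ref{small}). Let
\[
Q_1=\pi_{R-L}^{\otimes n},\qquad Q_i=\big((1-\tau)\pi_{iR-L}+\tau\delta_M\big)^{\otimes n}\quad\text{for }i=0,2,
\]
where $\delta_M$ is the point mass at $M$. The marginals have $L^q$ norm at most $2$. Since $\tau M=4L$ and $\tau\le4L$, we have $\mu_i\ge iR+3L-2R\tau\ge iR+L$ for $i=0,2$.

Take $\Delta=L$. If $\ell_1>0$, all entries of $x$ are $\pm1$. For $y=\pm1$,
\[
(1+(R-L)y)^2=(1-Ly)(1+(2R-L)y)+R^2.
\]
So $\ell_1/\sqrt{\ell_0\ell_2}\le(1-\tau)^{-k}(1+2R^2)^{k/2}\le e^H$. This is (\ref{lik}), and $D_{q,d}(n,k)\ge cB$ follows.

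\emph{The term $A$ when $x_1\ge x_0:=e^{320}$.} Define $L$ and $H$ by
\[
nL^2=\frac{r\log x_1}{320}\ge r,\qquad H=10nL^2.
\]
Then $L\ge cA$, $L\ge2/n$ and $k\le n/10$. Condition (\ref{small}) holds because
\[
4L/R\le23\sqrt{(\log x_1)/x_1}\le e^{-4}x_1^{-1/4}.
\]
Choose $b\in[R-2L,R-L]$ such that $n(1+b)/2$ is an integer. Let $Q_0=\pi_L^{\otimes n}$ and $Q_2=\pi_{2R+L}^{\otimes n}$, and let $Q_1$ be uniform on the sign sequences with sum $nb$.

For $x\in\{-1,1\}^I$ with $m=|I|<k$, put $T=\sum_{l\in I}(x(l)-b)$. Then $\mu_1=b-T/(n-m)$, so we may take $\Delta=2L+2|T|/n$.

Let $\ell$ be the probability of $x$ under $\pi_b^{\otimes I}$, and put $t=(1+b)/2$ and $t'=t-T/(2(n-m))$. Both $t$ and $t'$ lie in $[1/3,2/3]$. We use the standard bounds \cite[Chapter 10, Lemma 7]{MS}
\[
\frac1{\sqrt{8Ny(1-y)}}\le\binom N{Ny}y^{Ny}(1-y)^{N(1-y)}\le\frac1{\sqrt{2\pi Ny(1-y)}},
\]
valid when $0<y<1$ and $Ny$ is an integer. Together with Pinsker's inequality they give
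\[
\frac{\ell_1}\ell=\frac{\Pr\big(\mathrm{Bin}(n-m,t)=(n-m)t'\big)}{\Pr\big(\mathrm{Bin}(n,t)=nt\big)}
\le2e^{-2(n-m)(t-t')^2}\le2e^{-T^2/(2n)}.
\]
From $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, we get
\[
\log\frac\ell{\sqrt{\ell_0\ell_2}}\le(b-R-L)(T+mb)+5kR^2\le3L|T|+1.
\]
Finally, $(\Delta/L)^r\le2^re^{r|T|/(nL)}\le2^re^{L|T|}$. Combining these three bounds,
\[
\frac{\ell_1(\Delta/L)^r}{\sqrt{\ell_0\ell_2}}\le2^{r+1}\exp\Big(1+4L|T|-\frac{T^2}{2n}\Big)\le2^{r+1}e^{1+8nL^2}\le e^H.
\]
So (\ref{lik}) holds and $D_{q,d}(n,k)\ge cA$.

\emph{The term $A$ when $x_1<x_0$.} Let $d'=\lfloor n/(x_0k)\rfloor<d$. If $d'\ge3$, then $n/(d'k)\in[x_0,2x_0]$, and the previous case in dimension $d'$ gives $D_{q,d}(n,k)\ge c/\sqrt k$. If $d'<3$, then $n<3x_0k$, and (1) gives the same bound. As $A\le1/\sqrt k$, the proof is complete.
\end{proof}

\begin{remark}
For fixed $d$ and $q$, (\ref{main}) shows that $D_{q,d}^2(n,k)=O(1/n)$ if and only if $k\gtrsim n^{1/(2\gamma)}$ when $d\le2$, and if and only if $k\gtrsim n$ when $d\ge3$.

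Suppose that the $X_j$ are identically distributed and $k$-wise independent, that $\|X_j\|_q\le1$, and that $\Theta$ is a polytope. By Hoffman's bound \cite{Hof}, $\rho_\Theta$ is at most a constant times the largest violation of finitely many linear inequalities defining $\Theta$. The scalar case of Theorem \ref{plane} then gives $\|\rho_\Theta(\bar X_n)\|_2\le C_\Theta(n^{-1/2}+k^{-\gamma})$ in every dimension.

In contrast, in the construction for the term $A$ with $d=3$, we can take $\Gamma=\{|x|\le\sqrt2\}$ for all $n$ and $k$. So there is one fixed bounded distribution, with $\Theta=K\cap\Gamma$, for which $k$-wise independence does not guarantee the rate $1/n$ for any $k=o(n)$.
\end{remark}

Our last result gives the amount of independence needed for the strong law. Its moment condition is the one used by Zhang \cite{Zh} for independent sequences.

\begin{theorem}\label{strong}
Let $2\le k_1\le k_2\le\cdots$ be integers.
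\begin{description}
\item[(1)] Suppose that $k_n/\log\log n\to\infty$. If $\{X_j\}_{j=1}^\infty\subset L^1(\Omega;\R^d)$ is identically distributed and $(k_j)$-wise independent, and $\int_0^\infty V(|X_1|>t)\,dt<\infty$, then $\rho_{\Theta_1}(\bar X_n)\to0$ q.s.
\item[(2)] Suppose that $\liminf_nk_n/\log\log n<\infty$. Then some regular sublinear expectation space carries an identically distributed, $(k_j)$-wise independent, $\{0,1\}$-valued sequence with $V(\limsup_n\rho_{\Theta_1}(\bar X_n)>0)=1$.
\end{description}
\end{theorem}

\begin{proof}
(1) Fix $P\in\mathcal P$. It suffices to prove, for each $p\in\mathbb Q^d$ with $|p|\le1$, that
\begin{equation}\label{ls}
\limsup_n\langle p,\bar X_n\rangle\le g_1(p),\quad P\text{-a.s.}
\end{equation}
Indeed, $\bar X_n$ is then a.s.\ bounded, with all its cluster points in $\Theta_1$. For $M>0$ put
\[
Y_j=(-M)\vee\langle p,X_j\rangle\wedge M,\quad h_j=Y_j-\hE[Y_1],\quad y_j=(|X_j|-M)^+,\quad\mu=\hE[y_1].
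\]
Then $\langle p,X_j\rangle\le g_1(p)+\mu+h_j+y_j$, and $\mu\to0$ as $M\to\infty$. So (\ref{ls}) follows once we show that $\limsup_n\bar h_n\le0$ and $\limsup_n\bar y_n\le8\mu$, $P$-a.s.

\emph{The bounded part.} Let $\delta>0$ and $N_l=\lceil(1+\delta)^l\rceil$. Put $n_l=N_{l+1}-N_l$ and $m_l=\min\{k_{N_l},n_l\}$, so that $m_l/\log l\to\infty$. For large $l$, apply Lemma \ref{exp} to the block $(N_l,N_{l+1}]$, with $\lambda$ a small multiple of $m_l/n_l$. This gives
\[
P\Big(\sum_{N_l<j\le N_{l+1}}h_j>\delta n_l\Big)\le2e^{-\varepsilon m_l},
\]
where $\varepsilon>0$ depends only on $\delta$ and $M$. These bounds are summable. By the Borel--Cantelli lemma and $|h_j|\le2M$, we get $\limsup_n\bar h_n\le(1+2M)\delta$ a.s. Now let $\delta\downarrow0$.

\emph{The tail part.} We may assume $\mu>0$. Consider the block $(N,2N]$, and put $k=k_N$ and $t=2\mu N$. Suppose that the $y_j$ in this block have sum greater than $2t$. Let $m$ be the least integer such that the $m$ largest of them have sum greater than $t$. The largest then exceeds $t/m$. Moreover, after removing any $m-1$ or fewer terms, the rest have sum greater than $t$. Summing successively over distinct indices in the block, we obtain
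\begin{align*}
\sum_{j_1,\dots,j_m\ \rm distinct}\mathbf 1_{\{y_{j_1}>t/m\}}y_{j_2}\cdots y_{j_m}&\ge t^{m-1}&&\text{if }m\le k,\\
\sum_{j_1,\dots,j_k\ \rm distinct}y_{j_1}\cdots y_{j_k}&\ge t^k&&\text{if }m>k.
\end{align*}
By Proposition \ref{cond}, the $P$-expectation of each product is at most the product of the upper expectations of its factors. Markov's inequality and a union bound over $m$ give the Fuk--Nagaev type estimate
\[
P\Big(\sum_{N<j\le2N}y_j>4\mu N\Big)\le\sum_{m\ge1}2^{1-m}N\,V\Big(|X_1|>\frac{2\mu N}m\Big)+2^{-k_N}.
\]
The right side is summable over $N=2^l$, because $k_{2^l}/\log l\to\infty$ and
\[
\sum_{l\ge0}2^lV\Big(|X_1|>\frac{2\mu2^l}m\Big)\le\frac m\mu\int_0^\infty V(|X_1|>s)\,ds.
\]
The Borel--Cantelli lemma gives $\limsup_n\bar y_n\le8\mu$ a.s.

(2) Put $K_l=k_{4^l}$. For some $b<\infty$ we have $K_l\le b\log l$ for infinitely many $l$. Choose $\delta\in(0,1/2)$ with $(1-2\delta)^b\ge e^{-1/2}$, and set $\alpha_l=\frac12(1-2\delta)^{K_l}$. The $\alpha_l$ are nonincreasing, and $\alpha_l\ge\frac12l^{-1/2}$ infinitely often. Hence $\sum_l\alpha_l=\infty$.

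Take independent Bernoulli variables $\varepsilon_j$ and $\zeta_l$ with means $2\delta$ and $\alpha_l$. Let $Q$ be the law of
\[
X_1=\varepsilon_1,\qquad X_j=\varepsilon_j(1-\zeta_l)\quad\text{for }4^{l-1}<j\le4^l.
\]
Let $(I,j)$ be admissible with $4^{l-1}<j\le4^l$. Since $|I|<K_l$ and $\alpha_l\le(1-\alpha_l)(1-2\delta)^{K_l}$, the conditional probability of $\zeta_l=1$ given $X_I$ is at most $1/2$. Thus $E_Q[X_j|X_I]\in[\delta,2\delta]$.

Proposition \ref{real}, applied to the Bernoulli laws with means in $[\delta,2\delta]$, gives a space with $Q\in\mathcal P$ and $\Theta_1=[\delta,2\delta]$. Almost surely, $\zeta_l=1$ infinitely often and $\bar\varepsilon_n\to2\delta$. Therefore $\liminf_n\bar X_n\le\delta/2$, $Q$-a.s.
\end{proof}

\end{document}
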